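# Constrained average-cost Markov decision processes without nonatomicity: finite randomization, infinitely many constraints and stability

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a Markov decision problem on Borel spaces with average cost and $m$ average-cost constraints, in which both the policy and the initial distribution are chosen. We assume only that some stable (invariant) pair is optimal. This holds in every feasible, weakly continuous model with inf-compact cost and lower semicontinuous constraints. For finite $m$ there is an optimal stationary pair that randomizes only at positive recurrent states, and whose number of initial states plus number of randomizations is at most $m+1$. This bound is sharp. For countably many constraints, an initial lottery over deterministic stationary policies is optimal. Contrary to a published theorem, it can happen that no finitely randomized policy is stable, even with nonatomic transitions. We recover stability under a nonsingularity condition.

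**Keywords** Markov decision processes · Constraints · Stable measures · Extreme points

**Mathematics Subject Classification** 90C40 · 60J05

## 1 Introduction

We ask how much randomization is needed to solve a constrained Markov decision problem with long-run average costs on Borel spaces, when the initial distribution is also a decision variable. González-Hernández and Villarreal (2009, Theorem 2) consider $m$ constraints, continuity and compactness conditions (Hypothesis 1 below), and a nonatomic transition law. They assert that some stable convex combination of $m+1$ deterministic controls is optimal.

We remove nonatomicity altogether, and we use Hypothesis 1 only to know that a stable optimal solution exists. Whenever one exists, we prove the following.

- For finite $m$, there is an optimal stationary pair for which the number of initial states plus the number of randomizations, counted over the whole state space, is at most $m+1$. Randomization occurs only at positive recurrent states (Theorem 2).
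- For finitely or countably many constraints, it is enough to draw a deterministic stationary policy and an initial state at time zero (Theorem 3).
- For finite $m$, the optimal control of Theorem 2 can be taken stable if one $\sigma$-finite measure charges all nonempty absorbing sets.

Some extra condition is needed in the last statement. Section 4 gives a model that satisfies all the hypotheses of the 2009 theorem and in which no finite combination of deterministic controls is stable. So the stability assertion of that theorem is false, while the rest of it holds in a stronger form.

For finite and countable state spaces, bounds of $m$ randomizations are classical (Beutler and Ross 1985; Ross 1989; Borkar 1994; Altman 1999). On Borel spaces, the discounted and total-cost criteria are well understood. There, extreme finite occupation measures are deterministic, and mixtures or chattering policies of order $m+1$ suffice under suitable conditions (Feinberg and Rothblum 2012; Feinberg et al. 2020; Piunovskiy and Zhang 2024; Dufour and Prieto-Rumeau 2025). Deterministic policies suffice in atomless, uniformly absorbing models (Feinberg and Piunovskiy 2019). For average costs, stable but possibly fully randomized optimal solutions were obtained by Hernández-Lerma et al. (2003) and, for countable actions without continuity, by Yu (2022). Arapostathis and Yüksel (2023) obtain deterministic optimal policies for unconstrained problems under additional conditions on the transition law. We know of no earlier valid bound on randomization for average costs under Hypothesis 1 alone.

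The obstacle is that an extreme stable measure need not be deterministic. We show that it is nevertheless the long-run limit of a deterministic policy (Lemma 5). The proof combines the density criterion for extreme measures of Douglas (1964) with the filling scheme of ergodic theory (Chacon and Ornstein 1960; Krengel 1985). We then count randomizations by the dimension of a face, in the spirit of Winkler (1988). Irreducible components are handled by the minorization technique of Nummelin (1984). The other components are simulated on disjoint absorbing sets of measure zero.

Section 2 describes the model. Section 3 states and proves the theorems. Section 4 contains the counterexample, two examples on sharpness, and an inventory problem.

## 2 Preliminaries

A *Borel space* is a Borel subset of a Polish space. All sets, functions and kernels are Borel. We write $\langle\eta,g\rangle$ for $\int g\,d\eta$, and $g\eta$ for the measure with density $g$ with respect to $\eta$.

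**Definition 1** Let $m\in\{0,1,2,\dots\}\cup\{\infty\}$. A *model with $m$ constraints* consists of:

(a) Borel spaces $\mathbb X$ of states and $\mathbb A$ of actions;

(b) sets $A(x)\subset\mathbb A$ such that $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel and contains the graph of a Borel map from $\mathbb X$ to $\mathbb A$;

(c) a stochastic kernel $Q$ on $\mathbb X$ given $\mathbb K$;

(d) functions $c,d_i:\mathbb K\to[0,\infty)$, where $i$ runs over the positive integers not exceeding $m$.

We call $Q$ *nonatomic* if every $Q(\cdot|x,a)$ is nonatomic.

**Definition 2** Controls.

(a) A *control* is a stochastic kernel $\varphi$ on $\mathbb A$ given $\mathbb X$ with $\varphi(A(x)|x)=1$ for all $x$. A *selector* is a map $f$ with $f(x)\in A(x)$ for all $x$. We identify it with the *deterministic* control $\delta_{f(x)}$.

(b) A control is *$n$-randomized* if it equals $\sum_{j=1}^n\alpha_j\delta_{f_j(x)}$ for selectors $f_j$ and constant weights $\alpha_j\ge0$.

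(c) Let $n_\varphi(x)\le\infty$ be the number of points in the support of $\varphi(\cdot|x)$. We say that $\varphi$ *randomizes at $x$* if $n_\varphi(x)>1$. Its *number of randomizations* is
$$\operatorname{ran}\varphi:=\sum_{x\in\mathbb X}\big(n_\varphi(x)-1\big).$$

If $\operatorname{ran}\varphi\le n$, then $\varphi$ is $(n+1)$-randomized. Indeed, at each state where $\varphi$ randomizes, cut $[0,1)$ into intervals whose lengths are the probabilities of the actions. There are at most $n$ cut points in all. Each interval of the common refinement determines a selector, and its length is the weight.

**Definition 3** Policies.

(a) A *policy* $\pi=(\pi_t)$ chooses $a_t\in A(x_t)$ according to a kernel $\pi_t$ given the history $(x_0,a_0,\dots,x_t)$. A control is identified with the stationary policy that always uses it. A *pair* $(\pi,\nu)$ consists of a policy and an initial distribution. It determines the law of the process $(x_t,a_t)$, with expectation $\mathrm E^\pi_\nu$.

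(b) A *lottery* consists of a Borel space $\Theta$, selectors $f_\theta$ with $(\theta,x)\mapsto f_\theta(x)$ Borel, and a probability $\kappa$ on $\Theta\times\mathbb X$. One draws $(\theta,x_0)$ from $\kappa$ and uses $f_\theta$ forever.

A lottery produces the same state-action process as a pair: take for $\pi_t$ the conditional law of $a_t$ given the history. We identify the two.

We use the notation
$$M_N(g;\pi,\nu):=\frac1N\sum_{t=0}^{N-1}\mathrm E^\pi_\nu\,g(x_t,a_t),\qquad g(x,\varphi):=\int g(x,a)\,\varphi(da|x),$$
and $P_\varphi(\cdot|x):=\int Q(\cdot|x,a)\varphi(da|x)$. For a bounded function $h$ on $\mathbb X$ put $Lh(x,a):=h(x)-Qh(x,a)$, where $Qh(x,a)=\int h(y)Q(dy|x,a)$. A telescoping sum gives, for every pair,
$$|M_N(Lh;\pi,\nu)|\le 2\|h\|_\infty/N. \tag{1}$$

**Absorbing sets** A set $Y$ is *$\varphi$-absorbing* if $P_\varphi(Y|x)=1$ for all $x\in Y$. Countable unions and intersections of such sets are $\varphi$-absorbing. Let $\nu$ be a finite $P_\varphi$-invariant measure. We need three elementary facts.

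(A1) If $B$ carries $\nu$, then so does its absorbing subset $\{x:P_\varphi^n(B|x)=1\text{ for all }n\ge0\}$.

(A2) If $Y$ is absorbing, the restrictions of $\nu$ to $Y$ and to its complement are invariant. Indeed, $(1_Y\nu)P_\varphi\le1_Y\nu$, and the two sides have the same mass.

(A3) For any $B$, the set $B^\circ:=\{x:P^n_\varphi(B|x)=0\text{ for all }n\ge0\}$ is absorbing and disjoint from $B$.

## 3 Solution of the control problem

Given finite constants $k_i\ge0$, the control problem (CP) is to choose a pair $(\pi,\nu)$ so as to
$$\begin{aligned}\text{minimize}\quad&J(\pi,\nu):=\limsup_{N\to\infty}M_N(c;\pi,\nu)\\ \text{subject to}\quad&J_i(\pi,\nu):=\limsup_{N\to\infty}M_N(d_i;\pi,\nu)\le k_i\quad\text{for all }i.\end{aligned}\tag{2}$$
A pair is *feasible* if it satisfies the constraints and $J(\pi,\nu)<\infty$. An *optimal solution* is a feasible pair with the least value of $J$.

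**Definition 4** A finite signed measure $\eta$ on $\mathbb K$ is *balanced* if its marginal $\hat\eta$ on $\mathbb X$ equals $\eta Q$. Equivalently, $\langle\eta,Lh\rangle=0$ for all bounded $h$. A balanced probability measure is called *stable*.

Every probability $\mu$ on $\mathbb K$ has the form $\nu\otimes\varphi=\nu(dx)\varphi(da|x)$. It is stable exactly when $\nu P_\varphi=\nu$. In that case we call the pair $(\varphi,\nu)$ and the control $\varphi$ stable, and $M_N(g;\varphi,\nu)=\langle\mu,g\rangle$ for every $N$. We call $\mu$ feasible or optimal if this pair is. (Finite cost is often included in the definition of stability. Here it is part of feasibility.)

**Hypothesis 1**

(a) There is a feasible pair.

(b) The sets $\{(x,a)\in\mathbb K:c(x,a)\le r\}$ are compact.

(c) Each $d_i$ is lower semicontinuous.

(d) $Qh$ is continuous on $\mathbb K$ whenever $h$ is bounded and continuous.

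For finite $m$ the next result is due to Hernández-Lerma et al. (2003). We include the short argument, which also covers $m=\infty$.

**Theorem 1** *Under Hypothesis 1, CP has a stable optimal solution.*

*Proof* Take feasible pairs $(\pi^n,\nu^n)$ whose costs tend to the infimum $J^*$. Choose $N_n\ge n$ so that the probabilities $\mu_n$ defined by $\langle\mu_n,g\rangle=M_{N_n}(g;\pi^n,\nu^n)$ satisfy $\langle\mu_n,c\rangle\le J(\pi^n,\nu^n)+1/n$, and $\langle\mu_n,d_i\rangle\le k_i+1/n$ for $i\le\min(n,m)$. By (b) they are tight on $\mathbb K$. A weak limit point $\mu$ is stable by (d) and (1). Lower semicontinuity gives $\langle\mu,c\rangle\le J^*$ and $\langle\mu,d_i\rangle\le k_i$ for all $i$. □

The next hypothesis is used only to obtain stability.

**Hypothesis 2** There is a $\sigma$-finite measure $\lambda$ on $\mathbb X$ such that $\lambda(Y)>0$ for every nonempty set $Y$ that is absorbing for some control.

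It holds if no $Q(\cdot|x,a)$ is singular with respect to $\lambda$. This includes countable state spaces and transition laws with densities. It also includes setwise continuous $Q$: take $\lambda=\sum_n2^{-n}Q(\cdot|x_n,a_n)$ for a dense sequence in $\mathbb K$.

**Theorem 2** *Let $m<\infty$, and suppose that CP has a stable optimal solution, as it does under Hypothesis 1. Then there is an optimal solution $(\psi,\nu^*)$, with $\psi$ a control, that has the following properties.*

(a) *If $m^*\le m$ is the number of constraints that hold with equality at $(\psi,\nu^*)$, then*
$$|\operatorname{supp}\nu^*|+\operatorname{ran}\psi\le m^*+1. \tag{3}$$
*In particular, $\psi$ is $(m+1)$-randomized.*

(b) *Every state at which $\psi$ randomizes is an atom of a $P_\psi$-invariant probability, and hence is positive recurrent. In particular, $\psi$ is deterministic if $Q$ is nonatomic.*

(c) *The upper limits in (2) are limits.*

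(d) *If Hypothesis 2 holds, then $(\psi,\nu)$ is a stable optimal solution for some $\nu$.*

**Theorem 3** *Let $m\le\infty$, and suppose that CP has a stable optimal solution. Then some lottery is optimal. If $m<\infty$, its distribution $\kappa$ can be concentrated on at most $m+1$ points.*

The proofs rest on several lemmas, which hold in every Borel model.

**Definition 5** Let $\mu$ be stable.

(a) Put $D(\mu):=\{r\in L^\infty(\mu):r\mu\text{ is balanced}\}$ and $q(\mu):=\dim D(\mu)$. The space $D(\mu)$ contains the constants. We call $\mu$ *extreme* if $q(\mu)=1$. This is equivalent to $\mu$ being an extreme point of the set of stable measures.

(b) Let $\mathcal G$ be a family of real $\mu$-integrable functions. A pair *generates $\mu$ on $\mathcal G$* if, for every $g\in\mathcal G$, the averages $M_N(g;\pi,\nu)$ are defined and converge to $\langle\mu,g\rangle$.

Fix a countable algebra generating the Borel sets of $\mathbb X$, and let $\mathcal H$ be the set of its indicators. To check that a measure is balanced, it suffices to use $h\in\mathcal H$.

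**Lemma 1** *Let $\mu$ be stable and let $g_1,\dots,g_n$ be $\mu$-integrable.*

(a) *There is a stable $\mu'$ with $q(\mu')\le n+1$ under which the $g_i$ are integrable and $\langle\mu',g_i\rangle=\langle\mu,g_i\rangle$.*

(b) *There are a probability $\gamma$ on a Borel space $\Theta$ and a kernel $\theta\mapsto\mu_\theta$ such that every $\mu_\theta$ is an extreme stable measure and $\mu=\int\mu_\theta\,\gamma(d\theta)$.*

*Proof* Countably many Borel functions on a Borel space are continuous for a suitable Polish topology with the same Borel sets (Kechris 1995, Theorem 13.11). Give $\mathbb K$ such a topology for the $g_i$ and the $Lh$, $h\in\mathcal H$. Put $G=1+\sum_i|g_i|$, and choose increasing compact sets $K_j$ with $\int_{\mathbb K\setminus K_j}G\,d\mu\le2^{-j}$. The function
$$W:=G\Big(1+\sum_{j\ge1}1_{\mathbb K\setminus K_j}\Big)$$
is lower semicontinuous, and $w:=\langle\mu,W\rangle<\infty$.

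Let $\Lambda$ be the convex set of nonnegative balanced measures $\eta$ with $\langle\eta,W\rangle\le w$. It is weakly closed and bounded in mass, and $\int_{\mathbb K\setminus K_j}G\,d\eta\le w/j$ for $\eta\in\Lambda$. Hence $\Lambda$ is compact and metrizable. By uniform integrability, the maps $\eta\mapsto\langle\eta,g_i\rangle$ are continuous on $\Lambda$.

(a) Among the probabilities in $\Lambda$ with the prescribed integrals of the $g_i$, those minimizing $\langle\eta,W\rangle$ form a nonempty compact convex set. Let $\mu'$ be an extreme point of this set. If $q(\mu')>n+1$, there is a nonzero $r\in D(\mu')$ with $|r|\le1$, $\langle\mu',r\rangle=0$ and $\langle\mu',rg_i\rangle=0$ for all $i$. Both measures $(1\pm r)\mu'$ are stable and have the prescribed integrals. Minimality forces $\langle\mu',rW\rangle=0$. So both are minimizers, which contradicts the choice of $\mu'$.

(b) By Choquet's theorem (Phelps 1966), $\mu=\int\theta\,\gamma_0(d\theta)$ for a probability $\gamma_0$ on the Borel set of extreme points of $\Lambda$. Let $\Theta$ consist of the nonzero extreme points. Put $\mu_\theta=\theta/\theta(\mathbb K)$ and $\gamma(d\theta)=\theta(\mathbb K)\gamma_0(d\theta)$. If $q(\mu_\theta)>1$, some nonzero $r\in D(\mu_\theta)$ has $|r|\le1$ and $\langle\theta,rW\rangle=0$. Then $(1\pm r)\theta\in\Lambda$, which is impossible. □

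**Lemma 2** *Let $\mu$ be stable with $q(\mu)<\infty$, and let $F(\mu)$ be the set of stable measures with bounded density with respect to $\mu$. Then $F(\mu)$ is a compact convex subset of a finite-dimensional space, and $\mu$ is a convex combination of at most $q(\mu)$ extreme stable measures from $F(\mu)$.*

*Proof* The densities form the set $\{r\in D(\mu):r\ge0,\ \langle\mu,r\rangle=1\}$. It is closed and bounded in the $L^1$ norm, and it lies in an affine space of dimension $q(\mu)-1$. By the theorems of Minkowski and Carathéodory, $\mu$ is a convex combination of at most $q(\mu)$ extreme points of $F(\mu)$. If $\mu'$ is one of them, and $r\in D(\mu')$ satisfies $|r|\le1$ and $\langle\mu',r\rangle=0$, then $(1\pm r)\mu'\in F(\mu)$. So $r=0$, and $q(\mu')=1$. □

The next lemma turns countably many exact limits into the boundedness of a single average.

**Lemma 3** *Let $\mu$ be stable, and let $\mathcal G$ be a countable family of $\mu$-integrable functions such that $\langle\mu,rg\rangle=0$ for all $r\in D(\mu)$ and $g\in\mathcal G$. There is $V:\mathbb K\to[0,\infty]$ with $\langle\mu,V\rangle\le1/2$ such that, for every pair,*
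$$\sup_NM_N(V;\pi,\nu)<\infty\quad\Longrightarrow\quad M_N(g;\pi,\nu)\to0\ \text{ for all }g\in\mathcal G.$$

*Proof* The space $D(\mu)$ is the annihilator of the subspace $\{Lh:h\text{ bounded}\}$ of $L^1(\mu)$. By the Hahn–Banach theorem, $\mathcal G$ lies in the closure of this subspace. List $\mathcal G$ as $g_1,g_2,\dots$, with each member repeated infinitely often. Choose bounded $h_n$ with $\langle\mu,|g_n-Lh_n|\rangle\le4^{-n}/2$, and put
$$V:=\sum_{n\ge1}2^n|g_n-Lh_n|.$$
Then $\langle\mu,V\rangle\le1/2$, and (1) gives
$$|M_N(g_n;\pi,\nu)|\le2^{-n}M_N(V;\pi,\nu)+2\|h_n\|_\infty/N.$$
Let $N\to\infty$, and then let $n\to\infty$ along the repetitions of a given $g$. □

**Lemma 4** *Let $\varphi$ be a control and let $V:\mathbb K\to[0,\infty]$. There is $u:\mathbb X\to[0,\infty]$ such that $\{u<\infty\}$ is $\varphi$-absorbing and:*

(a) *$\nu(\{u>0\})\le\langle\nu\otimes\varphi,V\rangle$ for every $P_\varphi$-invariant probability $\nu$;*

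(b) *every $\varphi$-absorbing set $Y$ is absorbing for some selector $f$ that satisfies $M_N(V;f,\delta_x)\le1+u(x)/N$ for all $x\in\mathbb X$ and $N\ge1$.*

*Proof* Write $P=P_\varphi$ and $v(x)=V(x,\varphi)$. Define
$$u_0=0,\qquad u_{n+1}=(v-1+Pu_n)^+.$$
The sequence increases to a function $u$, and monotone convergence gives
$$v+Pu\le u+1. \tag{4}$$
In particular, $\{u<\infty\}$ is absorbing.

(a) We may assume $\langle\nu,v\rangle<\infty$, so that each $u_n$ is integrable. Almost everywhere on $B_n=\{u_n>0\}$ we have $v-1=u_n-Pu_{n-1}\ge u_n-Pu_n$. Therefore
$$\int_{B_n}(v-1)\,d\nu\ge\langle\nu,u_n\rangle-\langle\nu,Pu_n\rangle=0.$$
Thus $\nu(B_n)\le\langle\nu,v\rangle$, and the sets $B_n$ increase to $\{u>0\}$.

(b) Let $\Gamma$ be the set of $(x,a)\in\mathbb K$ such that
$$V(x,a)+Qu(x,a)\le u(x)+1,\qquad\text{and}\qquad Q(Y|x,a)=1\ \text{ if }x\in Y.$$
For every $x$, the first condition holds with positive $\varphi(\cdot|x)$-probability by (4), and the second holds almost surely. A Borel set whose sections all have positive measure under a stochastic kernel contains the graph of a Borel map (Blackwell and Ryll-Nardzewski 1963). Let $f$ be such a map for $\Gamma$. Then $Y$ is $f$-absorbing, and induction on $N$ gives
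$$N\,M_N(V;f,\delta_x)+\mathrm E^f_{\delta_x}u(x_N)\le u(x)+N.$$
□

**Lemma 5** (Extreme measures are limits of deterministic policies) *Let $\mu=\nu\otimes\varphi$ be an extreme stable measure, and let $\mathcal G$ be a countable family of $\mu$-integrable functions. There is a set $U$ with $\nu(U)=1$ and the following property. Every $\varphi$-absorbing set is absorbing for some selector $f$ such that $(f,\delta_z)$ generates $\mu$ on $\mathcal G$ for all $z\in U$.*

*Proof* Since $D(\mu)$ consists of the constants, Lemma 3 applies to the functions $g-\langle\mu,g\rangle$. Apply Lemma 4 to the resulting $V$, and put $U=\{u<\infty\}$. This set is absorbing and $\nu(U)\ge1/2$. By (A2), $1_U\in D(\mu)$, so $\nu(U)=1$. The conclusion follows from Lemmas 4(b) and 3. □

To combine several extreme measures into one stationary policy, we distinguish two cases.

**Definition 6** A stable pair $(\varphi,\nu)$ is *ergodic* if every $\varphi$-absorbing set has $\nu$-measure $0$ or $1$. An ergodic pair is *singular* if every set of positive $\nu$-measure meets some $\nu$-null $\varphi$-absorbing set. Otherwise it is *regular*.

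**Lemma 6** *Let $(\varphi,\nu)$ be regular, let $\mu=\nu\otimes\varphi$, and suppose $q(\mu)<\infty$. There is a $\varphi$-absorbing set $Y$ with $\nu(Y)=1$ such that*
$$\sum_{x\in Y}\big(n_\varphi(x)-1\big)\le q(\mu)-1,$$
*and every state of $Y$ at which $\varphi$ randomizes is an atom of $\nu$.*

*Proof* Write $P=P_\varphi$.

*Step 1: irreducibility.* By (A3) and ergodicity, $B^\circ$ is a null absorbing set whenever $\nu(B)>0$. Take $B_0$ of positive measure that meets no null absorbing set. By (A1), choose an absorbing set $Y_0$ that carries $\nu$ and misses $B_0^\circ$. An absorbing set containing a point of $Y_0$ must meet $B_0$, so it is not null. Hence $Y_0$ misses $B^\circ$ whenever $\nu(B)>0$. This says that $P$ is $\nu$-irreducible on $Y_0$. We restrict the state space to $Y_0$.

*Step 2: minorization.* The kernel $R=\sum_{n\ge0}2^{-n-1}P^n$ satisfies
$$\nu R=\nu,\qquad P\le4R,\qquad I-R=R-RP.$$
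By the small set theorem (Meyn and Tweedie 1993, Theorem 5.2.2), some power of $P$ is bounded below by a fixed nonzero measure on a set $C$ with $\nu(C)>0$. So there is a nonzero measure $\rho$ such that $T(\cdot|x):=R(\cdot|x)-1_C(x)\rho$ is a nonnegative kernel. For every finite signed measure $\zeta$,
$$\zeta R=\zeta T+\zeta(C)\rho,\qquad(\zeta T)(Y_0)=\zeta(Y_0)-\zeta(C)\rho(Y_0). \tag{5}$$

Put $\rho_l=\sum_{n=0}^l\rho T^n$ and $\tau=\sum_{n\ge0}\rho T^n$. Iterating $\nu=\nu T+\nu(C)\rho$ gives $\tau\le\nu/\nu(C)$. Comparing masses in $\tau=\rho+\tau T$ gives $\tau(C)=1$, and hence $\tau R=\tau$. By irreducibility, $\tau(B)=\tau R(B)>0$ whenever $\nu(B)>0$. So $\tau$ is equivalent to $\nu$. With increasing versions of the densities, the sets $H_l=\{d\rho_l/d\nu\ge1/l\}$ therefore increase to a set of full measure.

*Step 3: perturbations of the control.* Let $E_l$ be the space of $s\in L^\infty(\mu)$ that vanish for $x\notin H_l$ and satisfy $s(x,\varphi)=0$ almost everywhere. Take $s\in E_l$ with $|s|\le1$, and put $\sigma=(s\mu)Q$. This signed measure has total mass zero. Since $\rho_l(C)\le1$,
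$$|\sigma|\le(1_{H_l}\nu)P\le l\rho_lP\le4l\rho_lR\le4l\rho_{l+1}.$$
Thus $\zeta:=\sum_{n\ge0}\sigma T^n$ converges, and $|\zeta|\le4l(l+2)\tau$. Comparing masses in $\zeta=\sigma+\zeta T$ gives $\zeta(C)=0$. By (5), $\zeta-\zeta R=\sigma$.

It follows that $\eta:=\zeta R$ satisfies $\eta-\eta P=\sigma$ and has a bounded density $e$ with respect to $\nu$. Put $r(x,a)=e(x)+s(x,a)$. The marginal of $r\mu$ is $\eta$, and $(r\mu)Q=\eta P+\sigma=\eta$. So $r\in D(\mu)$ and $s=r-r(\cdot,\varphi)$.

The linear map $r\mapsto r-r(\cdot,\varphi)$ on $D(\mu)$ annihilates the constants, and we have shown that its range contains $E:=\bigcup_lE_l$. Hence $\dim E\le q(\mu)-1$.

*Step 4: counting.* For $A'$ in a countable algebra generating the Borel sets of $\mathbb A$, put $X_{A'}=\{x:0<\varphi(A'|x)<1\}$. The union of these sets is the set where $\varphi$ randomizes. Suppose that $X_{A'}$, with the atoms of $\nu$ removed, has positive measure. Then some $X_{A'}\cap H_l$ contains infinitely many disjoint sets $B$ of positive measure. The functions
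$$1_B(x)\big(1_{A'}(a)-\varphi(A'|x)\big)$$
are linearly independent elements of $E$, a contradiction. So, outside a null set, $\varphi$ randomizes only at atoms.

Each atom $z$ lies in some $H_l$, and the elements of $E$ that vanish for $x\ne z$ form a space of dimension $n_\varphi(z)-1$. These spaces are independent, so the sum of their dimensions is at most $q(\mu)-1$. Use (A1) to remove the exceptional null set. □

**Lemma 7** *Let $(\varphi,\nu)$ be singular, let $\mu=\nu\otimes\varphi$, and suppose $q(\mu)<\infty$. Let $X_0$ carry $\nu$, and let $\mathcal G$ be a countable family of $\mu$-integrable functions. There are a selector $f$, an $f$-absorbing set $Y\subset X_0$, and a probability $\nu^*$ supported by at most $q(\mu)$ points of $Y$, such that $(f,\nu^*)$ generates $\mu$ on $\mathcal G$.*

*Proof* By Lemma 2, $\mu=\sum_{l=1}^p\beta_l\,r_l\mu$, where $p\le q(\mu)$, the $r_l\ge0$ are bounded, and each $r_l\mu$ is an extreme stable measure. Write $r_l\mu=\nu_l\otimes\varphi_l$, with
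$$\varphi_l(da|x)=\frac{r_l(x,a)}{r_l(x,\varphi)}\,\varphi(da|x)$$
where the denominator is positive, and $\varphi_l=\varphi$ elsewhere. Every $\varphi$-absorbing set is then $\varphi_l$-absorbing. Let $U_l$ be the set given by Lemma 5 for $\nu_l\otimes\varphi_l$. Since $\nu_l\ll\nu$, we have $\nu(U_l)>0$.

We construct disjoint $\nu$-null $\varphi$-absorbing sets $Z_1,\dots,Z_p\subset X_0$ and points $z_l\in Z_l\cap U_l$. Given $Z_1,\dots,Z_{l-1}$, use (A1) to find an absorbing set $X'\subset X_0$ that carries $\nu$ and misses them. By singularity, $U_l\cap X'$ meets a null absorbing set $Z$. Put $Z_l=Z\cap X'$ and choose $z_l\in Z_l\cap U_l$.

Lemma 5 gives a selector $f_l$ such that $Z_l$ is $f_l$-absorbing and $(f_l,\delta_{z_l})$ generates $r_l\mu$ on $\mathcal G$. Let $f$ be a selector equal to $f_l$ on $Z_l$ for each $l$. Take $Y=\bigcup_lZ_l$ and $\nu^*=\sum_l\beta_l\delta_{z_l}$. □

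**Lemma 8** *Let $\mu=\nu\otimes\varphi$ be stable with $q(\mu)<\infty$, and let $\mathcal G$ be a countable family of $\mu$-integrable functions. There are a control $\psi$ and an initial distribution $\nu^*$ such that $(\psi,\nu^*)$ generates $\mu$ on $\mathcal G$,*
$$|\operatorname{supp}\nu^*|+\operatorname{ran}\psi\le q(\mu),$$
*and $\psi$ randomizes only at atoms of $P_\psi$-invariant probabilities. Under Hypothesis 2, one also has $\nu\otimes\psi=\mu$.*

*Proof* By (A2), the indicators of disjoint absorbing sets of positive measure are independent elements of $D(\mu)$. So we can choose a family $X_1,\dots,X_p$ of such sets with $p$ as large as possible. By maximality, (A1) and (A2), their union carries $\nu$, and each pair $(\varphi,\nu_j)$ with $\nu_j=\nu(\cdot\,|X_j)$ is ergodic. Put $\mu_j=\nu_j\otimes\varphi$. Extension by zero embeds the spaces $D(\mu_j)$ as independent subspaces of $D(\mu)$. Hence
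$$\sum_jq(\mu_j)\le q(\mu). \tag{6}$$

If $(\varphi,\nu_j)$ is regular, take $Y_j\subset X_j$ as in Lemma 6 and put $\psi=\varphi$ on $Y_j$. Then $\nu_j$ is $P_\psi$-invariant. The individual ergodic theorem (Hernández-Lerma and Lasserre 2003, Chap. 2) states that, for each integrable $g$, $M_N(g;\varphi,\delta_z)\to\langle\mu_j,g\rangle$ for $\nu_j$-almost every $z$. Choose one $z\in Y_j$ that works for all $g\in\mathcal G$, and put $\nu_j^*=\delta_z$.

If $(\varphi,\nu_j)$ is singular, take $f$, $Y_j\subset X_j$ and $\nu_j^*$ from Lemma 7, and put $\psi=f$ on $Y_j$.

Outside the sets $Y_j$, let $\psi$ be any selector. The $Y_j$ are disjoint and $\psi$-absorbing. In both cases, the number of points of $\nu_j^*$ plus the number of randomizations in $Y_j$ is at most $q(\mu_j)$. By (6), the distribution $\nu^*=\sum_j\nu(X_j)\nu_j^*$ has the required properties.

Now assume Hypothesis 2. We may take $\lambda$ finite. Suppose that $(\varphi,\nu_j)$ is singular. The $\nu_j$-null $\varphi$-absorbing sets are closed under countable unions, so one of them, $Z$, has maximal $\lambda$-measure. By (A1), some absorbing set $X'$ carries $\nu_j$ and misses $Z$. By singularity, $X'$ meets a null absorbing set $Z'$. Hypothesis 2 gives $\lambda(X'\cap Z')>0$, so $Z\cup(X'\cap Z')$ contradicts maximality. Thus all components are regular, and $\psi=\varphi$ $\nu$-almost everywhere. □

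*End of the proof of Theorem 2* Apply Lemma 1(a) to an optimal stable measure and the functions $c,d_1,\dots,d_m$. This gives an optimal stable $\mu'$ with $q(\mu')<\infty$. By Lemma 2, the optimal measures in $F(\mu')$ form a nonempty compact convex set. Let $\mu$ be an extreme point of this set, and let $m^*$ be the number of indices $i$ with $\langle\mu,d_i\rangle=k_i$. We claim that
$$q(\mu)\le m^*+1. \tag{7}$$

Otherwise some nonzero $r\in D(\mu)$ satisfies $\langle\mu,r\rangle=0$, and $\langle\mu,rd_i\rangle=0$ for these indices. For small $\varepsilon>0$, both measures $(1\pm\varepsilon r)\mu$ are feasible and belong to $F(\mu')$. The mean of their costs is the optimal value, so both are optimal. This contradicts the choice of $\mu$.

Apply Lemma 8 to $\mu$ with $\mathcal G=\{c,d_1,\dots,d_m\}$. The pair $(\psi,\nu^*)$ has the same long-run costs as $\mu$, so it is optimal and has the same active constraints. Parts (a)–(d) follow from (7) and Lemma 8. For the last assertion of (b), note that every invariant probability is nonatomic when $Q$ is. □

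*Proof of Theorem 3* Put $\mathcal G=\{c,d_1,d_2,\dots\}$. If $m<\infty$, take the optimal measure in (7). By Lemma 2 it is a convex combination of at most $m+1$ extreme stable measures under which $\mathcal G$ is integrable. By Lemma 5, each of them is generated on $\mathcal G$ by a selector and an initial state. Draw these with the weights of the combination.

For general $m$, we show that any stable $\mu$ is generated by a lottery on any countable family $\mathcal G$ of $\mu$-integrable functions. Write $\mu=\int\mu_\theta\,\gamma(d\theta)$ as in Lemma 1(b). Consider the enlarged model with states $(\theta,x)$, in which $\theta$ never changes and $x$ moves according to $Q$. The measure
$$\tilde\mu(d\theta,dx,da)=\gamma(d\theta)\,\mu_\theta(dx,da)$$
is stable in this model. Let $\tilde\varphi$ be its control. For almost every $\theta$ we have $\mu_\theta=\hat\mu_\theta\otimes\tilde\varphi(\cdot|\theta,\cdot)$, so $\delta_\theta\otimes\hat\mu_\theta$ is $P_{\tilde\varphi}$-invariant.

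Let $r\in D(\tilde\mu)$. Test the balance equation with $1_B(\theta)h(x)$, for $B\subset\Theta$ and $h\in\mathcal H$. This shows that $r(\theta,\cdot)\in D(\mu_\theta)$ for almost every $\theta$. Since $\mu_\theta$ is extreme, $r$ is a function of $\theta$ alone.

For $g\in\mathcal G$, put $\bar g(\theta)=\langle\mu_\theta,g\rangle$, with value $0$ on the null set where $g$ is not $\mu_\theta$-integrable. Then $\langle\tilde\mu,r(g-\bar g)\rangle=0$ for all $r\in D(\tilde\mu)$. Let $V$ be given by Lemma 3 for the functions $g-\bar g$. Put $b(\theta)=\langle\mu_\theta,V(\theta,\cdot)\rangle$, again with value $0$ on the null set where this is infinite.

Apply Lemma 4 to $\tilde\varphi$ and $V/(1+b)$, with $Y$ the whole space. We obtain a function $u$ and a selector $f(\theta,x)=:f_\theta(x)$. By Lemma 4(a), for almost every $\theta$,
$$\hat\mu_\theta\big(\{x:u(\theta,x)>0\}\big)\le\frac{b(\theta)}{1+b(\theta)}<1.$$
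We may therefore define
$$\kappa(d\theta,dx):=\gamma(d\theta)\,\hat\mu_\theta\big(dx\,\big|\,u(\theta,\cdot)=0\big).$$
Since $\theta$ is constant along trajectories, Lemma 4(b) gives
$$M_N(V;f,\kappa)\le\int(1+b)\,d\gamma\le3/2\quad\text{for all }N.$$
By Lemma 3, $M_N(g-\bar g;f,\kappa)\to0$. Also $M_N(\bar g;f,\kappa)=\langle\gamma,\bar g\rangle=\langle\mu,g\rangle$. Thus the lottery generates $\mu$ on $\mathcal G$. Taking $\mu$ optimal completes the proof. □

The same lemmas identify the models in which randomization can always be avoided.

**Corollary 1** *Fix a Borel model. For every stable $\mu$ and all $\mu$-integrable $g_1,\dots,g_n$, some pair $(\psi,\nu^*)$ with $\psi$ a control and $|\operatorname{supp}\nu^*|+\operatorname{ran}\psi\le n+1$ generates $\mu$ on $\{g_1,\dots,g_n\}$. The control can be taken deterministic for all such data if and only if no stable pair $(\varphi,\nu)$ randomizes at an atom of $\nu$.*

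*Proof* The first assertion and the "if" part follow from Lemmas 1(a) and 8. Conversely, suppose that $(\varphi,\nu)$ is stable, $\nu(\{z\})>0$ and $0<\varphi(A'|z)<1$. The indicators of $\{z\}\times A'$ and $\{z\}\times(\mathbb A\setminus A')$ both have positive integral under $\nu\otimes\varphi$. Under any selector, one of them vanishes along every trajectory. □

*Remark 1* Without Hypothesis 2, the control of Theorem 2 is still approximately stable. Put $\nu_\ell=\ell^{-1}\sum_{s<\ell}\nu^*P_\psi^s$, so that $\|\nu_\ell P_\psi-\nu_\ell\|\le2/\ell$ in total variation. For $g\in\{c,d_1,\dots,d_m\}$ let $g^*$ be its long-run average, and put $S_n=n(M_n(g;\psi,\nu^*)-g^*)=o(n)$ and $S_0=0$. Summing first over the longer of the two time ranges gives
$$|M_N(g;\psi,\nu_\ell)-g^*|\le\frac{2\max_{n\le N+\ell}|S_n|}{\max(N,\ell)}.$$
So every $(\psi,\nu_\ell)$ is optimal. As $\ell\to\infty$, its finite-horizon averages approach their limits uniformly in $N\ge1$.

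## 4 Examples

**An example in which no finitely randomized control is stable** Let $S=[0,1]^2$, and let $\Omega=S^{\mathbb N}$ carry the product $\nu$ of Lebesgue measures. Let $T$ be the shift that deletes the first coordinate, and identify $S\times\Omega$ with $\Omega$. Let $G$ be the Borel set of points $x$ for which $N^{-1}\sum_{t<N}\delta_{T^tx}$ converges weakly to $\nu$. Then $\nu(G)=1$ by Birkhoff's theorem, and $S\times G=G$. Choose inductively compact sets $C_1\subset C_2\subset\dots\subset G$ with
$$\nu(C_n)\ge1-2^{-n},\qquad S\times C_n\subset C_{n+1}.$$
Put $\mathbb X=\bigcup_nC_n$ and $\mathbb A=A(x)=[0,1]$. The dynamics and the cost are
$$x_{t+1}=\big((a_t,w_t),x_t\big),\qquad c(x,a)=\min\{n:x\in C_n\},$$
where the $w_t$ are independent and uniform on $[0,1]$. For any finite $m$, take $d_i=0$ and $k_i=1$.

The kernel is weakly continuous and nonatomic, and the level sets $C_n\times[0,1]$ of $c$ are compact. The measure $\nu\otimes\mathrm{Leb}$ is stable and has cost at most $2$. Thus Hypothesis 1 holds. So do the other hypotheses of González-Hernández and Villarreal (2009, Theorem 2), since their regularity condition on $\mathbb A$ holds for $[0,1]$.

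Let $\mu$ be any stable measure, and consider the corresponding stationary process. Since $Tx_1=x_0$, the marginal $\hat\mu$ is $T$-invariant. It is carried by $G$, so for every continuous $h$ on $\Omega$,
$$\langle\hat\mu,h\rangle=\Big\langle\hat\mu,\frac1N\sum_{t<N}h\circ T^t\Big\rangle\longrightarrow\langle\nu,h\rangle.$$
Hence $\hat\mu=\nu$. The pair $(x_0,a_0)$ can be read from $x_1$, which has law $\nu$. It follows that $\mu=\nu\otimes\mathrm{Leb}$.

Every stable control is therefore uniform on $[0,1]$ at $\nu$-almost every state. No $n$-randomized control has an invariant probability, for any $n$. This refutes the stability assertion of the 2009 theorem. The proof given there splits a control at a single state (its Lemma 2), which does not change $\nu\otimes\varphi$ when $\nu$ is nonatomic. As a result, its description of the extreme measures (its Lemma 4) fails. Our Theorem 2 still provides an optimal deterministic control with a single initial state.

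A variant has compact spaces and a continuous cost. For a continuous map of a compact metrizable space, each ergodic measure is the unique invariant probability minimizing the integral of some continuous function (Jenkinson 2006). Take $\mathbb X=\Omega$, and let $c\ge0$ be such a function for $T$ and $\nu$. The argument above shows that $\nu\otimes\mathrm{Leb}$ is then the only optimal stable measure.

**An example in which the bound is attained** Let $s\ge1$ and $r\ge0$ be integers with $s+r=m+1$. Take $s$ states, each of which is absorbing under every action. The first state has $r+1$ actions and the others have one. List the admissible state-action pairs as $e_0,\dots,e_m$, and put
$$c=1_{\{e_0\}},\qquad d_i=1_{\{e_i\}},\qquad k_i=\frac1{m+1}.$$
Since $c+\sum_id_i=1$, the optimal value is $1/(m+1)$. An optimal stationary pair must give mass $1/(m+1)$ to every $e_i$. It therefore has exactly $s$ initial states and $r$ randomizations. So (3) is attained for every way of dividing $m+1$ between its two terms. An optimal lottery also needs $m+1$ points.

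**An example with infinitely many constraints** Let $\mathbb X=\mathbb A=A(x)=[0,1]$, $Q(\cdot|x,a)=\mathrm{Leb}$ and $c=0$. For each monomial $p(x,a)=x^ia^j$, require the averages of $p$ and $1-p$ to be at most their Lebesgue integrals over the square. Hypotheses 1 and 2 hold, and $Q$ is nonatomic.

Under a control or a lottery, the law of $(x_t,a_t)$ is the same for all $t\ge1$. Feasibility forces this law to have the moments of Lebesgue measure on the square, and hence to equal it. That measure vanishes on any countable union of graphs. So no finitely randomized control is feasible, and neither is any lottery over countably many selectors. Theorem 3 thus needs uncountable lotteries when $m=\infty$.

**An inventory example** Consider a version of the storage problem of González-Hernández and Villarreal (2009), with $n$ products and capacity $M$. The stock evolves by $x_{t+1}=x_t+a_t-D_t$, where the demand vectors $D_t$ are independent and identically distributed in $[0,R]^n$. Take
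$$\mathbb X=\Big\{x\in[-R,M]^n:\sum_i\max(x^i,0)\le M\Big\},$$
and admit the orders $a\ge0$ with $x+a\ge0$ and $\sum_i(x^i+a^i)\le M$. Let the cost be continuous and nonnegative, and impose one feasible constraint on the average backlog. Then Hypothesis 1 holds for every demand law, including discrete and singular ones.

Theorem 2 gives an optimal stationary solution of one of two kinds. Either it is deterministic and has at most two initial stock levels, or it has one initial level and chooses between two orders at a single positive recurrent state. If the demand law has a nonzero absolutely continuous part, Hypothesis 2 holds and the control can be taken stable. If that law is also nonatomic, a stable deterministic control is optimal.
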